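# Optimal Tensorized Random Projections for TT and CP Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor train (TT) random projection of Rakhshan and Rabusseau has rows of TT rank $R$, is designed for order-$N$ inputs in the TT or CP format, and pays a factor $(1+2/R)^N$ in its embedding dimension. We ask how far this factor can be reduced by any expected isometry with rows of TT rank $R$. The answer depends on the input format. For inputs of TT rank 4, dimension $e^{\Omega(N/R)}$ is necessary at every mode size $d\ge2$. For real inputs of CP rank $r$ and large order, the optimal dimension is $e^{\Theta(1+r/R)}$, independently of $N$, once $R$ reaches the Hurwitz–Radon dimension $R_d\approx2^{d/2}$. This threshold is exact: if $R<R_d$, even rank-one inputs require a dimension exponential in $N$.

## 1 Introduction

A Gaussian matrix with $O(\varepsilon^{-2}\log m)$ rows preserves the distances among $m$ points up to a factor $1\pm\varepsilon$. For tensors with $d^N$ entries, such a matrix is too large to store. Rakhshan and Rabusseau [1] replaced its rows by tensor trains of rank $R$ with Gaussian cores. Their map $f_{\mathrm{TT}(R)}$ is fast to apply to inputs in the TT or CP format. With $k$ rows it satisfies

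$$\operatorname{Var}\|f_{\mathrm{TT}(R)}(\mathcal X)\|^2\le\frac1k\Big(3\big(1+\tfrac2R\big)^{N-1}-1\Big)\|\mathcal X\|^4,\tag{1}$$

and it embeds $m$ points when $k\gtrsim\varepsilon^{-2}(1+2/R)^N\log^{2N}m$.

Rank-one inputs attain equality in (1) [2, 3]. Thus Gaussian cores need $R\gtrsim N$ to keep the variance of a row bounded, in either input format. This leaves open whether the obstruction comes from the Gaussian distribution or from the TT structure of the rows.

We show that it comes from the structure for TT inputs, and from the distribution for CP inputs with small modes. Let $k^*$ be the least embedding dimension at which some projection with rows of TT rank $R$ preserves each input of a given class with constant distortion and probability (Definition 1). Let $R_d$ be the Hurwitz–Radon dimension, so that $R_2=2$, $R_3=R_4=4$ and $R_5=\dots=R_8=8$. We prove the following for all $d\ge2$.

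| Inputs | Regime | $\log(2k^*)$ |
|---|---|---|
| TT rank at most 4, or arbitrary | all $N,R$ | $\Theta(1+N/R)$ |
| CP rank at most $r$ | $R\ge R_d$ and $N\ge rR$ | $\Theta(1+r/R)$ |
| CP rank at most $r$, for any $r\ge1$ | $R<R_d$ | $\Theta_d(N)$ |

**Summary of contributions.** We prove the three lower bounds for rows with an arbitrary joint distribution. The map of [1] matches the first and third. To match the second, we construct a map $f_{\mathrm{HR}(R)}$ whose guarantees involve $\min(r,N)$ in place of $N$, with no assumption on the conditioning of the CP decomposition. It embeds $m$ tensors of CP rank $r$ with $k=O(\varepsilon^{-2}\log m)$ and $R=O(R_d+r\log m)$, in time linear in $N$.

**Related work.** Camaño, Epperly, Meyer and Tropp [2] compute the fourth moments of a Gaussian tensor train and conclude that $R\gtrsim N$ is necessary and sufficient for it to behave like a Gaussian vector. Bujanović, Kressner and Olić [3] show that rank-one inputs maximize all its even moments. The tree sketch of Ahle et al. [4], the embeddings of Ma and Solomonik [5] and the TTStack sketch [6] also use internal dimensions at least linear in $N$. For $R=1$, exponential lower bounds appear in [4, 7].

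Several of our ingredients have precedents. Li, Nakatsukasa, Soma and Uschmajew [8] relate norm-preserving multilinear maps to the Hurwitz problem. Clifford algebras reduce the variance of permanent estimators [9], and complex and quaternion entries have been used in rank-one sketches [10, 11]. For $d=R=2$, our construction is essentially a random Fourier feature map [12]. The expansion over bipartitions in Section 5.3 is the one behind the product test of Harrow and Montanaro [13].

## 2 Preliminaries

### 2.1 Notations

We write $\otimes$ for the tensor product, $e_i$ for standard basis vectors, and $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$. The norm $\|\cdot\|$ is always Euclidean or Frobenius, and $\langle u,v\rangle=u^*v$. For a random scalar or vector, $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants that may change between lines, and $x\gtrsim y$ means that $x$ is at least a suitable absolute constant times $y$.

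### 2.2 Tensors

Inputs lie in $(\mathbb R^d)^{\otimes N}$, with $d\ge2$. A tensor has *CP rank* at most $r$ if it equals $\sum_{j=1}^r a_j^1\otimes\dots\otimes a_j^N$ for real vectors $a_j^n$.

A tensor $\mathcal T$ has *TT rank* at most $R$ if
$$\langle\mathcal T,x_1\otimes\dots\otimes x_N\rangle=u^{\mathsf T}A_N(x_N)\cdots A_1(x_1)v$$
for some $u,v\in\mathbb R^R$ and linear maps $A_n:\mathbb R^d\to\mathbb R^{R\times R}$. Equivalently, for each $n$, the matricization with row modes $[n]$ has rank at most $R$ [14].

We will use the fact that a positive semidefinite matrix $H\neq0$ satisfies
$$\|H\|^2\ge(\operatorname{tr}H)^2/\operatorname{rank}H.\tag{2}$$

### 2.3 Hurwitz–Radon Families

Write $n=2^{4a+b}n'$ with $n'$ odd and $0\le b\le3$, and put $\rho(n)=8a+2^b$. We use two classical theorems.

- **Hurwitz–Radon** (see [15]). If $d\le\rho(n)$, there is a linear map $\Gamma:\mathbb R^d\to\mathbb R^{n\times n}$ such that $\Gamma(x)^{\mathsf T}\Gamma(x)=\|x\|^2I$ for all $x$.
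- **Adams–Lax–Phillips** [16]. If $d>\rho(n)$, every linear map $\mathbb R^d\to\mathbb R^{n\times n}$ sends some unit vector to a singular matrix.

Let $R_d$ be the least $n$ with $\rho(n)\ge d$. Then $\rho(n)\ge d$ exactly when $R_d$ divides $n$, and $2^{d/2-1}\le R_d\le2^{(d+1)/2}$.

## 3 Hurwitz–Radon Random Projections

We first specify the maps covered by our lower bounds, and then give the construction.

**Definition 1.** A *rank $R$ projection* is a random linear map $f(\mathcal X)=(\langle\mathcal T_i,\mathcal X\rangle)_{i\in[k]}$ such that each $\mathcal T_i$ has TT rank at most $R$ and $\mathbb E\|f(\mathcal X)\|^2\le\|\mathcal X\|^2$ for all $\mathcal X$. For a class of inputs, $k^*$ is the least $k$ for which some such map satisfies
$$\mathbb P\big(\|f(\mathcal X)\|^2=(1\pm\tfrac12)\|\mathcal X\|^2\big)\ge\tfrac23$$
for each $\mathcal X$ in the class.

The rows may be dependent, and so may the cores. The definition includes both the TT and CP maps of [1], as well as TTStack [6].

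**Definition 2.** Let $R$ be a multiple of $R_d$, and fix a Hurwitz–Radon map $\Gamma:\mathbb R^d\to\mathbb R^{R\times R}$. Draw independent Haar matrices $O_i^n\in\mathrm O(R)$ and standard Gaussian vectors $g_i\in\mathbb R^R$, for $i\in[k]$ and $n\in[N]$. The *Hurwitz–Radon random projection* is the linear map determined by
$$\big(f_{\mathrm{HR}(R)}(x_1\otimes\dots\otimes x_N)\big)_i=\frac1{\sqrt k}\,g_i^{\mathsf T}\,\Gamma(x_N)O_i^N\cdots\Gamma(x_1)O_i^1e_1 .$$

Its rows have TT rank at most $R$, and it can be applied to a CP decomposition with $r$ terms in time $O(kNdrR^2)$.

On a rank-one input, every matrix in the product is a multiple of an orthogonal matrix, so the output is exactly Gaussian. For a sum of rank-one terms, this observation only gives bounds in terms of the norms of the summands. Those can be arbitrarily larger than the norm of the sum, as happens for the difference of two nearby points. The analysis must therefore control cancellation.

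## 4 Main Results

Our first theorem replaces the order in (1) by the CP rank.

**Theorem 1.** *Let $\mathcal X$ have CP rank at most $r$, and put $s=\min(r,N)$. Then*

- $\mathbb E\|f_{\mathrm{HR}(R)}(\mathcal X)\|^2=\|\mathcal X\|^2$;
- $\operatorname{Var}\|f_{\mathrm{HR}(R)}(\mathcal X)\|^2\le\frac1k\big(3(1+\frac{32}R)^{4(s-1)}-1\big)\|\mathcal X\|^4$.

The proof bounds all moments, which yields the Johnson–Lindenstrauss property.

**Theorem 2.** *Let $P$ be a set of $m$ tensors of CP rank at most $r$, and let $\varepsilon,\delta\in(0,1)$. Put $s=\min(r,N)$ and $p=2\lceil\log(m/\delta)\rceil$. If*
$$k\gtrsim\varepsilon^{-2}p\,(1+32p/R)^{4(s-1)},$$
*then with probability at least $1-\delta$, every $\mathcal X\in P$ satisfies $\|f_{\mathrm{HR}(R)}(\mathcal X)\|^2=(1\pm\varepsilon)\|\mathcal X\|^2$. In particular, $k\gtrsim\varepsilon^{-2}p$ suffices when $R\ge sp$.*

To preserve distances, apply the theorem to the pairwise differences, which have CP rank at most $2r$. The next theorem contains the lower bounds.

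**Theorem 3.** *Let $f$ be any rank $R$ projection from $(\mathbb R^d)^{\otimes N}$ to $\mathbb R^k$. In each of the following cases there is a tensor $\mathcal X$ of the stated kind, with $\|\mathcal X\|=1$, such that $\mathbb E\|f(\mathcal X)\|\le C\sqrt k\,e^{-\gamma}$.*

- *(a) $\mathcal X$ has TT rank at most 4, and $\gamma=cN/R$.*
- *(b) $\mathcal X$ has CP rank at most $r$, for any given $r\ge1$, and $\gamma=c\min(r/R,\;N/R^2)$.*
- *(c) Provided $R<R_d$: $\mathcal X$ has rank one, and $\gamma=c_dN$, where $c_d>0$ depends only on $d$.*

The success condition in Definition 1 forces $\mathbb E\|f(\mathcal X)\|\ge\sqrt2/3$. Hence $k^*\ge\max(1,ce^{2\gamma})$, which gives the lower bounds in the table of Section 1. The upper bounds follow from Chebyshev's inequality with (1) or Theorem 1. In the latter case we round $R$ down to a multiple of $R_d$, losing at most a factor of two.

For example, take $d=3$, the mode size of the high-order experiments in [1]. With $R=4$, a dimension independent of $N$ suffices for inputs of bounded CP rank. With $R=3$, every projection needs $e^{\Omega(N)}$ rows.

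### 4.1 Comparison to related work

The best guarantees we know for TT rows reach $k=O(\varepsilon^{-2}\log(m/\delta))$ with rank $O(N\log(m/\delta))$ [3, 6]. Theorem 2 reaches it with rank $O(R_d+\min(r,N)\log(m/\delta))$. With all parameters but $N$ fixed, the sketches of [3–6] take time at least quadratic in $N$ at their guaranteed sizes, while ours takes linear time.

The necessity statements in [2, 3] concern Gaussian cores and are based on moments. A large variance does not by itself rule out an embedding, since it may come from rare events. Theorem 3 covers every distribution and shows that the output is small with high probability. It extends the near-orthogonality phenomenon of [7] from $R=1$ to all ranks, and part (a) has the optimal exponent up to a constant even for binary modes.

## 5 Proofs

This section proves Theorems 1 and 2 and the TT case of Theorem 3. The two CP cases of Theorem 3 are in the Appendix.

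### 5.1 Proof of Theorem 1

Fix one row and drop its index. For a Euclidean space $E$ and an $R\times R$ matrix $V$, define the linear map
$$L_V:\mathbb R^R\otimes\mathbb R^d\otimes E\to\mathbb R^R\otimes E,\qquad L_V(v\otimes b\otimes q)=\Gamma(b)Vv\otimes q .$$
Set $\mathcal M_0=e_1\otimes\mathcal X$ and $\mathcal M_n=L_{O^n}\mathcal M_{n-1}$. Then $z=\mathcal M_N$ lies in $\mathbb R^R$, and the output of the row is $g^{\mathsf T}z/\sqrt k$.

**Expected isometry.** A Haar matrix $O$ satisfies $\mathbb E[O^{\mathsf T}AO]=(\operatorname{tr}A/R)I$. By polarization, $\operatorname{tr}(\Gamma(b)^{\mathsf T}\Gamma(b'))=R\langle b,b'\rangle$. Therefore
$$\mathbb E\langle\Gamma(b)Ov,\Gamma(b')Ov'\rangle=\langle b,b'\rangle\langle v,v'\rangle,\qquad\text{so}\qquad\mathbb E\|L_O\mathcal M\|^2=\|\mathcal M\|^2.\tag{3}$$
Iterating gives $\mathbb E(g^{\mathsf T}z)^2=\mathbb E\|z\|^2=\|\mathcal X\|^2$. For $R\ge3$, (3) also holds conditionally on $\det O$.

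**Bound on the variance.** The following lemma says that the growth of moments in one step is controlled by the part of the tensor whose norm is not exactly preserved.

**Lemma 4.** *Let $p\ge1$, $\theta=16(p-1)/R$ and $\phi(O)=\|L_O\mathcal M\|$.*

1. *We have $\|\phi\|_{L^{2p}}^2\le(1+\theta)\|\mathcal M\|^2$.*
2. *If $\mathcal M=\mathcal D+\mathcal U$ and $\|L_O\mathcal D\|=\|\mathcal D\|$ for every orthogonal $O$, then*
$$\|\phi\|_{L^{2p}}^2\le\|\mathcal M\|^2+(4\theta+2\theta^2)\|\mathcal U\|^2.$$

*Proof.* Note that $R$ is even. Suppose first that $R\ge4$, and condition on $\det O$. In the Frobenius metric, each component of $\mathrm O(R)$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(h^2)\le\frac8{R-2}\mathbb E\|\nabla h\|^2$ [17, Theorem 5.16]. As in Aida and Stroock [18], apply it to $h=\phi^{q/2}$ and use Hölder's inequality:
$$\frac{\mathrm d}{\mathrm dq}\|\phi\|_{L^q}^2=\frac2{q^2}\|\phi\|_{L^q}^{2-q}\operatorname{Ent}(\phi^q)\le\frac8R\|\nabla\phi\|_{L^q}^2 .$$
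Integrating over $2\le q\le2p$ and using (3), we get
$$\|\phi\|_{L^{2p}}^2\le\|\mathcal M\|^2+\theta\|\nabla\phi\|_{L^{2p}}^2.\tag{4}$$

Write $\mathcal M=\sum_{a,j}e_a\otimes b_{aj}\otimes q_j$ with the $q_j$ orthonormal. For every matrix $V$,
$$\|L_V\mathcal M\|^2\le\sum_j\Big(\sum_a\|b_{aj}\|\,\|Ve_a\|\Big)^2\le\|V\|^2\|\mathcal M\|^2.\tag{5}$$
Thus $\phi$ is $\|\mathcal M\|$-Lipschitz, and (4) gives part 1.

For part 2, put $D=L_O\mathcal D$ and $U=L_O\mathcal U$, and let $V$ be a unit tangent vector at $O$. Where $\phi>0$, the derivative of $\phi$ along $V$ is $\langle\nu,L_V\mathcal D+L_V\mathcal U\rangle$, with $\nu=(D+U)/\phi$. Since $\|D\|$ is constant, $L_V\mathcal D$ is orthogonal to $D$. By (5), its norm is at most $\|D\|$. If $\vartheta$ is the angle between $\nu$ and $D$, it follows that
$$|\langle\nu,L_V\mathcal D\rangle|\le\|D\|\sin\vartheta=\operatorname{dist}(D,\mathbb R\nu)\le\|U\|.$$
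The gradient vanishes almost everywhere on $\{\phi=0\}$, so $\|\nabla\phi\|\le\|U\|+\|\mathcal U\|$ almost everywhere. Part 1, applied to $\mathcal U$, gives
$$\|\nabla\phi\|_{L^{2p}}^2\le(\sqrt{1+\theta}+1)^2\|\mathcal U\|^2\le(4+2\theta)\|\mathcal U\|^2.$$
Now (4) gives part 2. Both bounds hold on each component, hence on $\mathrm O(R)$.

If $R=2$, then $d=2$ and $J=\Gamma(e_1)^{\mathsf T}\Gamma(e_2)$ is skew-symmetric. Since $O^{\mathsf T}JO=(\det O)J$, the function $\phi$ depends only on the uniform sign $\sigma=\det O$. The two-point inequality $\|a+b\sigma\|_{L^q}^2\le a^2+(q-1)b^2$, valid for $q\ge2$ [19], gives
$$\|\phi\|_{L^{2p}}^2\le\|\mathcal M\|^2+(2p-2)\operatorname{Var}\phi.$$
We have $\operatorname{Var}\phi\le\|\mathcal M\|^2$, and in part 2 also $\operatorname{Var}\phi\le\mathbb E(\phi-\|\mathcal D\|)^2\le\|\mathcal U\|^2$. Both parts follow because $2p-2\le\theta$. ∎

Orthogonalizing a CP decomposition produces triangular TT cores. Their diagonal parts are preserved exactly, and their off-diagonal parts can only move mass downward through $r$ levels. We weight the levels so that this downward movement pays for the error term in Lemma 4.

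**Lemma 5.** *If $\mathcal X$ has CP rank at most $r$ and $s=\min(r,N)$, then for all $p\ge1$,*
$$\mathbb E\|z\|^{2p}\le\Big(1+\frac{32(p-1)}R\Big)^{2p(s-1)}\|\mathcal X\|^{2p}.$$

*Proof.* Let $w=(1+2\theta)^2$. We must bound the moment by $w^{p(N-1)}\|\mathcal X\|^{2p}$ and by $w^{p(r-1)}\|\mathcal X\|^{2p}$.

The map $b\mapsto\Gamma(b)O^1e_1$ is an isometry, so $\|\mathcal M_1\|=\|\mathcal X\|$. Applying Lemma 4(1) to the remaining $N-1$ steps proves the first bound.

For the second, write $\mathcal X=\sum_{j\le r}a_j^1\otimes\dots\otimes a_j^N$. For each $0\le n\le N$, apply Gram–Schmidt to the tails $a_j^{n+1}\otimes\dots\otimes a_j^N$ in the order $j=1,\dots,r$. An empty tail is the scalar 1. Call the results $q_1^n,\dots,q_r^n$, with $q_j^n=0$ when the $j$th tail lies in the span of the earlier ones. Each tail at stage $n-1$ is a vector tensored with the corresponding tail at stage $n$. Hence
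$$q_j^{n-1}=\sum_{l\le j}b^n_{lj}\otimes q_l^n,\qquad\mathcal M_n=\sum_jv_j^n\otimes q_j^n,$$
with deterministic $b_{lj}^n\in\mathbb R^d$ and random $v_j^n\in\mathbb R^R$. We set coefficients of zero vectors to zero, and put $b^n_{lj}=0$ for $l>j$. Define
$$Z_n=\sum_{j=1}^rw^{j-1}\|v_j^n\|^2 .$$

Fix $n$, condition on $O^1,\dots,O^{n-1}$, and abbreviate $v_j=v_j^{n-1}$ and $b_{lj}=b_{lj}^n$. Since $v_l^n=\sum_{j\ge l}\Gamma(b_{lj})O^nv_j$, we have $Z_n=\|L_{O^n}(\mathcal D+\mathcal U)\|^2$, where
$$\mathcal D=\sum_lw^{\frac{l-1}2}v_l\otimes b_{ll}\otimes e_l,\qquad\mathcal U=\sum_lw^{\frac{l-1}2}\sum_{j>l}v_j\otimes b_{lj}\otimes e_l .$$
Because $\|\Gamma(b_{ll})Ov_l\|=\|b_{ll}\|\|v_l\|$, the tensor $\mathcal D$ satisfies the hypothesis of Lemma 4(2).

Put $Y_{l,h}=\sum_{j>h}v_j\otimes b_{lj}$. Computing the norm of $\sum_{j>h}v_j\otimes q_j^{n-1}$ in two ways gives
$$\sum_{j>h}\|v_j\|^2=\sum_l\|Y_{l,h}\|^2.\tag{6}$$
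Triangularity gives $Y_{l,h}=Y_{l,0}$ for $l>h$. So for $1\le h<r$,
$$\sum_{j>h}\|v_j\|^2\ge\sum_{l>h}\|Y_{l,0}\|^2+\|Y_{h,h}\|^2 .$$
Multiply this inequality by $(w-1)w^{h-1}$, sum over $h$, and add (6) with $h=0$. Since $w^{j-1}=1+(w-1)\sum_{1\le h<j}w^{h-1}$, the result is
$$Z_{n-1}\ge\|\mathcal D+\mathcal U\|^2+(w-1)\|\mathcal U\|^2 .$$
As $w-1\ge4\theta+2\theta^2$, Lemma 4(2) shows that the conditional expectation of $Z_n^p$ is at most $Z_{n-1}^p$. Finally, $\|z\|^2\le Z_N$ and $Z_0\le w^{r-1}\|\mathcal X\|^2$. ∎

The rows are independent and $\mathbb E(g^{\mathsf T}z)^4=3\,\mathbb E\|z\|^4$. The variance in Theorem 1 therefore equals $(3\,\mathbb E\|z\|^4-\|\mathcal X\|^4)/k$, and Lemma 5 with $p=2$ completes the proof. ∎

### 5.2 Proof of Theorem 2

We use the following moment form of Bernstein's inequality [3, Section 3.1]. If $p$ is even and $Y_1,\dots,Y_k$ are independent and centered, with $\|Y_i\|_{L^q}\le Kq$ for $q=2,\dots,p$, then
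$$\Big\|\frac1k\sum_iY_i\Big\|_{L^p}\le e^{3/2}K\big(\sqrt{p/k}+p/k\big).$$

Let $\|\mathcal X\|=1$ and $Y_i=(g_i^{\mathsf T}z_i)^2-1$, where $z_i$ is the vector $z$ of row $i$. Given $z_i$, the variable $g_i^{\mathsf T}z_i$ is Gaussian with variance $\|z_i\|^2$. Since $(2q-1)!!\le q^q$, Lemma 5 allows $K=2(1+32p/R)^{2(s-1)}$. Under the hypothesis on $k$, the displayed norm is at most $\varepsilon/e$. By Markov's inequality, $\mathcal X$ fails with probability at most $e^{-p}\le\delta/m$. A union bound over $P$ finishes the proof. ∎

### 5.3 Proof of Theorem 3: TT case

**Reduction to one block.** This step is common to all three cases. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. A *chain* is a linear map $F:(\mathbb K^d)^{\otimes\ell}\to\mathbb K^R$ of the form
$$F(x_1\otimes\dots\otimes x_\ell)=A_\ell(x_\ell)\cdots A_1(x_1)v,$$
with $v\in\mathbb K^R$ and linear maps $A_n:\mathbb K^d\to\mathbb K^{R\times R}$. A random unit tensor $\xi\in(\mathbb K^d)^{\otimes\ell}$ has *defect at least $\eta$* if every chain with $\mathbb E\|F\xi\|^2=1$ satisfies
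$$\eta_F:=\mathbb E(\|F\xi\|-1)^2\ge\eta .$$

**Lemma 6.** *Let $\xi$ have defect at least $\eta$, let $\xi_1,\dots,\xi_B$ be independent copies with $B\ell\le N$, and put $x=\xi_1\otimes\dots\otimes\xi_B\otimes e_1^{\otimes(N-B\ell)}$. For every rank $R$ projection $f$, some realization of $x$ has a real or imaginary part $\mathcal X$ with*
$$\|\mathcal X\|\ge1/\sqrt2,\qquad\mathbb E\|f(\mathcal X)\|\le\sqrt k\,e^{-\eta B/2}.$$

*Proof.* A normalized chain satisfies $\mathbb E\|F\xi\|=1-\eta_F/2$. By scaling, $\|F\xi\|_{L^1}\le e^{-\eta/2}\|F\xi\|_{L^2}$ for every chain of length $\ell$. We claim that every chain of length $N$ satisfies
$$\|Fx\|_{L^1}\le e^{-\eta B/2}\|Fx\|_{L^2}.\tag{7}$$

The case $B=0$ is trivial. For $B\ge1$, absorb the fixed modes into the last block and write $Fx=A(\xi_B)y$, where $y$ is the output of the first $B-1$ blocks. For fixed $y$, the map $\xi\mapsto A(\xi)y$ is a chain. With $Q=\mathbb E[A(\xi)^*A(\xi)]$, this gives
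$$\mathbb E_{\xi_B}\|Fx\|\le e^{-\eta/2}\|Q^{1/2}y\|.$$
The vector $Q^{1/2}y$ is the output of a chain on $B-1$ blocks and has the same $L^2$ norm as $Fx$. Induction proves (7).

Extend $f$ linearly to complex tensors, so that $\|f(x)\|^2=\|f(\operatorname{Re}x)\|^2+\|f(\operatorname{Im}x)\|^2$. Each row is a chain once its output is padded with zeros. For fixed $f$, (7) and Cauchy–Schwarz give
$$\mathbb E_x\|f(x)\|\le\sum_i\mathbb E_x|f(x)_i|\le\sqrt k\,e^{-\eta B/2}\big(\mathbb E_x\|f(x)\|^2\big)^{1/2}.$$
Average over $f$, using Jensen's inequality and Definition 1. Some realization of $x$ then has $\mathbb E\|f(x)\|\le\sqrt k\,e^{-\eta B/2}$. Take the larger of its real and imaginary parts. ∎

**A block of logarithmic length.** We use only the first two coordinates of each mode. A block needs about $\log R$ binary modes before its dimension exceeds $R$, and the rank constraint at one cut yields a defect of order $1/R$. To avoid losing a logarithm, we collect this contribution from about $\log R$ cuts at once.

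Let $\lambda=\lceil\log_2R\rceil+14$, $\mu=\lfloor\frac12\log_6R\rfloor$ and $\ell=\lambda+\mu$. Define $\xi=u\otimes y$ with independent $u$ and $y$ as follows.

- Draw a uniform pair $e_\alpha,e_{\alpha'}$ of distinct standard basis tensors of $(\mathbb C^2)^{\otimes\lambda}$, and a uniform $\zeta\in\{\pm1,\pm\mathrm i\}$. Let $u$ be $e_\alpha$ or $(e_\alpha+\zeta e_{\alpha'})/\sqrt2$, each with probability $1/2$.
- Let $y=y_1\otimes\dots\otimes y_\mu$, with independent factors uniform on the six vectors $e_1$, $e_2$, $(e_1\pm e_2)/\sqrt2$ and $(e_1\pm\mathrm ie_2)/\sqrt2$.

**Lemma 7.** *Over $\mathbb C$, this $\xi$ has defect at least $c(\mu+1)/R$.*

*Proof.* Let $F$ be a normalized chain and put $F_\alpha(y)=F(e_\alpha\otimes y)$. Let $I$ be the set of $\alpha$ such that $\|F_\alpha(y)\|\in[\frac12,2]$ for all $6^\mu$ values of $y$. If $|I|<2^{\lambda-1}$, then
$$\eta_F\ge\frac{6^{-\mu}}{16}\ge\frac{\mu+1}{16R},$$
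because $\mu+1\le6^\mu\le\sqrt R$. So assume that $|I|\ge2^{\lambda-1}\ge2^{13}R$.

Restrict $F$ to $\alpha\in I$, and view it as a tensor $\Psi\in\mathbb C^I\otimes(\mathbb C^2)^{\otimes\mu}\otimes\mathbb C^R$. Every standard basis tensor is a value of $y$, so $\|\Psi\|^2\ge2^\mu|I|/4$. For $S\subseteq[\mu]$, let $\Psi_S$ be the matricization whose rows are indexed by $\alpha$ and the modes in $S$. Since $F$ is a chain, $\operatorname{rank}\Psi_{[j]}\le R$ for $0\le j\le\mu$. Moving a binary mode between rows and columns at most doubles the rank. Thus
$$\operatorname{rank}\Psi_S\le R\min_{0\le j\le\mu}2^{|S\triangle[j]|}.$$

Each factor $v$ of $y$ satisfies $\mathbb E[v_a\bar v_bv_{a'}\bar v_{b'}]=(\delta_{ab}\delta_{a'b'}+\delta_{ab'}\delta_{a'b})/6$. When we expand the left side below, these two pairings place the corresponding mode on the column side or on the row side. Together with (2), this gives
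$$\mathbb E_y\sum_{\alpha,\alpha'\in I}|\langle F_\alpha,F_{\alpha'}\rangle|^2=6^{-\mu}\sum_S\|\Psi_S\Psi_S^*\|^2\ge\frac{|I|^2}{16R}\sum_S\max_j\pi_j(S),\tag{8}$$
where $\pi_j(S)=(2/3)^\mu\,2^{-|S\triangle[j]|}$.

The distribution $\pi_j$ is obtained from $[j]$ by flipping each membership independently with probability $1/3$. Under $\pi_j$, consider $|S\triangle[j']|-|S\triangle[j]|$ as $j'$ moves left or right from $j$. These are two independent $\pm1$ random walks with upward probability $2/3$. Each stays strictly positive after time zero with probability at least $\frac23-\frac13=\frac13$. So $j$ is the unique minimizer of $|S\triangle[j']|$ with $\pi_j$-probability at least $1/9$. These events are disjoint for different $j$, whence
$$\sum_S\max_j\pi_j(S)\ge(\mu+1)/9 .$$

The diagonal terms in (8) total at most $16|I|\le|I|^2/(288R)$. The terms with $\alpha\ne\alpha'$ therefore total at least $|I|^2(\mu+1)/(288R)$.

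For distinct $\alpha,\alpha'\in I$ and fixed $y$, put $h=\|F_\alpha+\zeta F_{\alpha'}\|/\sqrt2$. Then $h\le3$, so
$$\mathbb E_\zeta(h-1)^2\ge\tfrac1{16}\mathbb E_\zeta(h^2-1)^2\ge\tfrac1{16}\operatorname{Var}_\zeta(h^2)=\tfrac1{32}|\langle F_\alpha,F_{\alpha'}\rangle|^2 .$$
Each ordered pair is drawn with probability at least $4^{-\lambda}$, and $|I|^2\ge4^{\lambda-1}$. Summing over pairs gives $\eta_F\ge c(\mu+1)/R$. ∎

Apply Lemma 6 with $B=\lfloor N/\ell\rfloor$. Since $\ell\le C(\mu+1)$, we have $\eta B/2\ge cN/R-1$. Each block is a sum of at most two rank-one tensors, so $x$ has complex TT rank at most 2. Its real and imaginary parts are linear combinations of $x$ and $\bar x$, so they have TT rank at most 4. Normalizing $\mathcal X$ proves (a). ∎

## 6 Conclusion

Among expected isometries with rows of TT rank $R$, the exponent $N/R$ of [1] is optimal up to a constant for TT inputs. For real CP inputs it can be replaced by $r/R$, and a bound independent of the order exists exactly when $R\ge R_d$.

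Some questions remain open. For CP inputs with $N\ll rR$, our upper and lower exponents differ by a factor of up to $R$. The constant $c_d$ in Theorem 3(c) is extremely small, so that result locates the threshold but does not give a realistic growth rate below it. Finally, our lower bounds use the second-moment condition of Definition 1, and we do not know whether it can be dropped.

## Appendix A. Proof of Theorem 3 for CP Inputs

### A.1 Proof of Theorem 3(b): CP rank $r$

We use complex rank-one blocks that are nearly real. Each block contributes a defect of order $1/R$, and a product of $B$ blocks can be approximated with real CP rank $O(B)$.

Let $\ell=2^{16}R$. Independently draw uniform orthonormal bases $(a_n,b_n)$ of $\mathbb R^2$, uniform complex phases $\zeta_n$, and one uniform bit $\tau\in\{0,1\}$. Set
$$\xi=\bigotimes_{n=1}^\ell\frac{a_n+\tau\ell^{-1/2}\zeta_nb_n}{\sqrt{1+\tau/\ell}}.$$

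**Lemma 8.** *Over $\mathbb C$, this $\xi$ has defect at least $c/R$.*

*Proof.* Let $F$ be a normalized chain. We may assume that $\eta_F\le1/64$. For $S\subseteq[\ell]$, let $F_S$ be the value of $F$ on the product with factor $b_n$ for $n\in S$ and $a_n$ otherwise. Put $\zeta_S=\prod_{n\in S}\zeta_n$. Then $\|F\xi\|$ equals $\|F_\emptyset\|$ when $\tau=0$. When $\tau=1$, it equals
$$h=(1+1/\ell)^{-\ell/2}\Big\|\sum_S\ell^{-|S|/2}\zeta_SF_S\Big\|.$$
All the $F_S$ have the same distribution, and the $\zeta_S$ are orthonormal. Hence $\mathbb Eh^2=\mathbb E\|F_S\|^2=1$. The case $\tau=0$ also gives $\mathbb P(\|F_S\|\notin[\frac12,2])\le8\eta_F$.

Define
$$I=\{n:\|F_{\{n\}}\|\in[\tfrac12,2]\},\qquad W=\sum_S(3/\ell)^{|S|}\|F_S\|^2.$$
We have $\mathbb E(\ell-|I|)\le\ell/8$ and $\mathbb EW\le e^3<21$. By Markov's inequality, with probability at least $1/2$ the bases satisfy $|I|\ge\ell/2$ and $W\le84$. Fix such bases. The remaining expectations are over the phases.

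Let $H$ be the Gram matrix of $(F_{\{n\}})_{n\in I}$, padded with zeros to size $\ell\times\ell$. It has rank at most $R$ and trace at least $\ell/8$. By (2),
$$\|H\|^2\ge\ell^2/(64R).\tag{9}$$

We test $h^2$ against the real, centered variable $G=\sum_{n\ne n'}\overline{H_{nn'}}\,\zeta_n\bar\zeta_{n'}$. For $A\subseteq[\ell]$, let $H^A$ be the zero-padded Gram matrix of $(F_{A\cup\{n\}})_{n\notin A}$. Matching phases gives
$$(1+1/\ell)^\ell\,\mathbb E[h^2G]=\sum_A\ell^{-|A|-1}\Big(\operatorname{tr}(HH^A)-\sum_nH_{nn}H^A_{nn}\Big).$$
Every trace is nonnegative because both matrices are positive semidefinite, and the trace for $A=\emptyset$ equals $\|H\|^2$. Since $H_{nn}\le4$, the subtracted terms total at most
$$4\sum_S|S|\,\ell^{-|S|}\|F_S\|^2\le4W\le336.$$
By (9), $\|H\|^2/\ell\ge1024$. Hence $\mathbb E[h^2G]\ge\|H\|^2/(2e\ell)$.

Bonami's inequality [19] states that for independent uniform signs $\sigma_n$,
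$$\Big\|\sum_Sv_S\prod_{n\in S}\sigma_n\Big\|_{L^4}^2\le\sum_S3^{|S|}\|v_S\|^2.$$
The version for vector coefficients follows from the scalar one by Minkowski's inequality. Replace $\zeta_n$ by $\sigma_n\zeta_n$, which has the same law, and apply the inequality conditionally on $\zeta$. This yields $\|h\|_{L^4}^2\le W\le84$ and $\|G\|_{L^4}^2\le18\|H\|^2$. By Hölder's inequality,
$$\frac{\|H\|^2}{2e\ell}\le\mathbb E[(h^2-1)G]\le\|h-1\|_{L^2}\|h+1\|_{L^4}\|G\|_{L^4}\le C\|H\|\,\|h-1\|_{L^2}.$$
With (9), this gives $\mathbb E(h-1)^2\ge c/R$. Averaging over the bases and $\tau$ loses at most a factor of 4. ∎

**Approximation by a real tensor of CP rank $r$.** Take $B=\lfloor\min(r/5,N/\ell)\rfloor$. If $B<3$, then $\gamma$ is bounded by a constant, and any unit rank-one tensor satisfies (b). Otherwise, let $x$ and $\mathcal X$ be given by Lemmas 6 and 8, with $\eta=c/R\le1$.

In every factor of $x$, replace $\zeta_n$ by $\operatorname{Re}\zeta_n+t\operatorname{Im}\zeta_n$. This defines a polynomial $x(t)=\sum_jt^jx_j$ with real tensor coefficients. We have $x(\mathrm i)=x$, and $x(t)$ is a real rank-one tensor for real $t$.

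For complex $t$, we have $|\operatorname{Re}\zeta_n+t\operatorname{Im}\zeta_n|^2\le1+|t|^2$. So each of the $B\ell$ modified factors has squared norm at most $1+|t|^2/\ell$, and $\|x(t)\|\le e^{B|t|^2/2}$. Cauchy's estimate on $|t|=e$ gives $\|x_j\|\le e^{4B-j}$. Therefore
$$\Big\|x-\sum_{j<r}\mathrm i^jx_j\Big\|\le2e^{4B-r}\le2e^{-B}.$$

By finite differences, every real linear combination of $x_0,\dots,x_{r-1}$ is a limit, as $t\to0$, of real linear combinations of $x(0),x(t),\dots,x((r-1)t)$. Each of those has CP rank at most $r$. Thus some $\mathcal X'$ of CP rank at most $r$ satisfies $\|\mathcal X-\mathcal X'\|\le3e^{-B}$. Since $B\ge3$, we have $\|\mathcal X'\|\ge1/2$. Definition 1 gives
$$\mathbb E\|f(\mathcal X')\|\le\sqrt k\,e^{-\eta B/2}+3e^{-B}\le4\sqrt k\,e^{-\eta B/2}.$$
Finally, $\eta B/2\ge c\min(r/R,N/R^2)-1$. Normalizing $\mathcal X'$ proves (b). ∎

### A.2 Proof of Theorem 3(c): below the Hurwitz–Radon threshold

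Here $\mathbb K=\mathbb R$. Below the threshold, every sufficiently long chain vanishes on some unit rank-one input.

**Lemma 9.** *Let $R<R_d$, $0\le j\le R$ and $\ell=2^j-1$. For any linear maps $A_1,\dots,A_\ell:\mathbb R^d\to\mathbb R^{R\times R}$, there are unit vectors $x_n$ such that $A_\ell(x_\ell)\cdots A_1(x_1)$ has rank at most $R-j$.*

*Proof.* For $j=0$ the product is empty. Assume the claim for some $j<R$, and put $n=R-j$. Split a product of length $2^{j+1}-1$ into two halves of length $2^j-1$ and a middle factor $A(x)$. Choose unit vectors so that each half has rank at most $n$. The product can then be written as
$$P'\,\big(Q'A(x)P\big)\,Q,\qquad P,P'\in\mathbb R^{R\times n},\quad Q,Q'\in\mathbb R^{n\times R}.$$
Since $n<R_d$, we have $d>\rho(n)$. By the Adams–Lax–Phillips theorem, some unit $x$ makes $Q'A(x)P$ singular. The product then has rank at most $n-1$. ∎

Take $\ell=2^R-1$, and let $\xi$ be a product of $\ell$ independent uniform unit vectors of $\mathbb R^d$. For a normalized chain, regard $h=\|F\xi\|$ as a function on $(S^{d-1})^\ell$. By Lemma 9, $h$ has a zero.

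The function $\psi=h^2-1$ belongs to the space of functions that are quadratic forms in each of the $\ell$ variables. This space has dimension $K\le d^{2\ell}$ and is invariant under the transitive action of $\mathrm O(d)^\ell$. The squares of an $L^2$-orthonormal basis therefore sum to the constant $K$. By Cauchy–Schwarz,
$$\|\psi\|_{L^\infty}^2\le K\|\psi\|_{L^2}^2\le K\|\psi\|_{L^\infty}\|\psi\|_{L^1}.$$
Since $\psi$ is continuous and takes the value $-1$, we obtain
$$1/K\le\|h^2-1\|_{L^1}\le\|h-1\|_{L^2}\|h+1\|_{L^2}\le2\sqrt{\eta_F}.$$

So $\xi$ has defect at least $d^{-4\ell}/4$. Lemma 6 with $B=\lfloor N/\ell\rfloor$ gives a real unit rank-one tensor satisfying the theorem with $\gamma=d^{-4\ell}N/(8\ell)$. Taking the smallest coefficient over the finitely many $R<R_d$ proves (c). ∎
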